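# Bounding the Number of Clauses in Prenex Conjunctive Normal Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refinement operator of Nienhuys-Cheng, Van Laer, Ramon and De Raedt for prenex conjunctive normal forms (PCNF) never changes the number of clauses. We determine the finite first order languages in which a bounded number of clauses expresses every sentence. Without equality, a bound exists only if the language is monadic and function-free. One binary predicate already requires unboundedly many clauses, even on finite interpretations. With two binary predicates, each extra clause adds expressive power. With equality, a bound always exists. Lifting a recent construction for quantified Boolean formulas, we show that four clauses suffice on interpretations with at least two elements and no empty or full predicate. Three do not suffice if the language has five constants. Over all interpretations, the best bound with equality and $P\ge1$ predicate symbols is $2^{P-1}+O(P)$.

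## 1 Introduction

A top-down learner in Inductive Logic Programming starts from a false formula and weakens it until it fits the examples. In [NLRR00] this method is extended from universal theories to PCNF, which may have existential variables. The refinement operator $\rho$ defined there applies substitutions and adds literals. None of its steps changes the number of clauses. The search space therefore falls into parts $S_1,S_2,\ldots$, where $S_m$ contains the PCNF with $m$ clauses and has the conjunction of $m$ empty clauses as its top. The system PCL searches these parts in turn, at a quickly rising cost (Section 7.2 of [NLRR00]).

Are all these parts needed? Once both quantifiers are available, a longer prenex and longer clauses might make up for having few clauses. If some $S_m$ already expressed every sentence, then a single top would do.

The answer turns on equality. Our main result concerns languages without equality, the setting of [NLRR00]. There no $S_m$ is enough, unless all predicates are unary and all function symbols are constants. We construct finite interpretations $I_1,I_2,\ldots$ along which the truth value of a PCNF with $m$ clauses can change only boundedly often, however long its prenex and its clauses are. With equality, on the other hand, some $S_m$ is always enough. On interpretations with at least two elements and no empty or full predicate, $S_4$ is enough.

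Two earlier works are close to ours. Chang and Keisler [CK62] showed that the *length* of the clauses in a PCNF can be bounded in terms of the language, with or without equality. Their normal form leaves the *number* of clauses free. To our knowledge that number has not been studied, and our results show that it behaves differently.

Eriksson et al. [ELO+26] introduced *squishing*, which turns six disjuncts of a quantified Boolean formula into four, in order to prove PSPACE-hardness results. Our Lemmas 4 and 5 are their construction, with equations between domain elements in place of Boolean equivalences. What Section 3 adds is the treatment of predicates and of one-element domains, and the lower bounds. Their Lemma 1.14 spends redundant universal variables on falsifying disjuncts, and our Lemma 11 follows the same pattern. Their redundant variables share no constraint with existential variables. Ours do, and this difficulty is resolved in Lemma 10.

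Section 2 fixes the notation. Section 3 treats languages with equality, and Section 4, which is independent of it, treats languages without. Section 5 gives the classification and applies it to $\rho$.

## 2 Prenex Normal Forms and Clause Numbers

### 2.1 Preliminaries

A language $\mathcal L$ has finitely many predicate symbols, each of positive arity, and finitely many function symbols. It is *function-free* if all its function symbols are constants, and *monadic* if all its predicates are unary. If $\mathcal L$ has equality, then $=$ is interpreted as the identity and is not counted as a predicate symbol. A language without equality is assumed to have at least one predicate symbol.

**Definition 1.** A *clause* is a finite disjunction of literals, and a *cube* is a finite conjunction of literals. A *PCNF* is a sentence $Q\bar x\,(C_1\wedge\ldots\wedge C_m)$, where $Q\bar x$ is a string of quantifiers on distinct variables, $m\geq1$, and the $C_i$ are clauses. A *PDNF* is a formula $Q\bar x\,(T_1\vee\ldots\vee T_m)$, where the $T_i$ are cubes. A PDNF may have free variables.

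The negation of a PCNF with $m$ clauses is equivalent to a closed PDNF with $m$ cubes, and conversely. Our proofs work with cubes. We also use the usual evaluation game: two players choose values for the existential and the universal variables in the order of the prenex. A prenex sentence is true iff the existential player has a strategy that always makes the matrix true.

### 2.2 Clause numbers

**Definition 2.** Let $S_m$ be the set of PCNF of $\mathcal L$ with $m$ clauses. The *clause number* $\mathrm{cl}(\phi)$ of a sentence $\phi$ is the least $m$ such that $\phi$ is logically equivalent to a member of $S_m$. Let $\mathrm{cl}(\mathcal L)$ be the supremum of the clause numbers of all sentences of $\mathcal L$.

Clauses may be repeated, so $S_{m+1}$ expresses whatever $S_m$ does. Renaming variables and concatenating prenexes gives

$$\mathrm{cl}(\phi\wedge\psi)\le \mathrm{cl}(\phi)+\mathrm{cl}(\psi).\tag{1}$$

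**Definition 3.** An interpretation is *proper* if its domain has at least two elements and every predicate symbol is true of some tuple and false of some tuple.

## 3 Languages with Equality

Throughout this section $\mathcal L$ has equality.

### 3.1 Four clauses

*Example 1.* Consider the disjunction of the six equations $a=b_{ij}$, where $1\le i<j\le4$. Take new variables $w_{ij}$ and put

$$B_i=\bigwedge_{j>i}(w_{ij}=a)\wedge\bigwedge_{h<i}(w_{hi}=b_{hi}).$$

For $i<j$, the cubes $B_i$ and $B_j$ can be satisfied together iff $a=b_{ij}$. So the disjunction says that two of the four cubes $B_i$ can be satisfied together. One universal variable can check this.

**Lemma 4.** *Let $T_{ij}$, $1\le i<j\le4$, be cubes. Let $u,v_1,\ldots,v_4$ be new variables, and let $\varepsilon$ be either $u=v_1$ or $u\ne v_1$. There are new variables $\bar w$ and cubes $B_1,\ldots,B_4$, where $B_1$ consists of equations, such that in every proper interpretation $\bigvee T_{ij}$ is equivalent to*

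$$\exists\bar w\,\exists v_1\ldots\exists v_4\,\forall u\ \Big((B_1\wedge\varepsilon)\vee\bigvee_{i=2}^4(B_i\wedge u\ne v_i)\Big).\tag{2}$$

**Proof** Split each occurrence of a literal $\lambda$ into two halves, using new variables that belong to this occurrence alone:

| $\lambda$ | first half | second half |
|---|---|---|
| $s=t$ | $w=s$ | $w=t$ |
| $s\ne t$ | $w=s$ | $w\ne t$ |
| $p(t_1,\ldots,t_k)$ | $w_1=t_1\wedge\ldots\wedge w_k=t_k$ | $p(w_1,\ldots,w_k)$ |
| $\neg p(t_1,\ldots,t_k)$ | $w_1=t_1\wedge\ldots\wedge w_k=t_k$ | $\neg p(w_1,\ldots,w_k)$ |

In a proper interpretation each half alone can be satisfied by choosing its new variables. Both halves can be satisfied together iff $\lambda$ is true.

For $\lambda$ in $T_{ij}$, put the first half into $B_i$ and the second into $B_j$. Then $B_1$ receives only first halves. The conjunction $B_i\wedge B_j$ contains both halves of each literal of $T_{ij}$, and at most one half of any other occurrence. Hence $\exists\bar w\,(B_i\wedge B_j)$ is equivalent to $T_{ij}$.

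It remains to see that the part of (2) after $\exists\bar w$ holds iff at least two of the $B_i$ hold. One is not enough, because neither $u=v$ nor $u\ne v$ holds for all $u$. If two of them hold, choose the $v_i$ so that their two literals on $u$ cover the domain. For $u\ne v_i$ and $u\ne v_j$ take $v_i\ne v_j$. For $u=v_1$ and $u\ne v_j$ take $v_1=v_j$. ∎

**Lemma 5.** *Given a PDNF $\chi$ and a truth value $\tau$, we can compute in polynomial time a PDNF with four cubes that is equivalent to $\chi$ in all proper interpretations and has the value $\tau$ in all one-element interpretations.*

**Proof** Suppose $\chi$ has $K\ge6$ cubes. Form $\lfloor K/6\rfloor$ groups of six and apply Lemma 4 to each group, with separate new variables. Append the new quantifiers to the prenex. The new number $K'$ of cubes satisfies $K'-5\le\frac23(K-5)$, and the length grows by at most a constant factor. After $O(\log K)$ such rounds we have at most five cubes and polynomial length.

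Repeat cubes until there are six, and apply Lemma 4 once more. In a one-element interpretation $B_1$ is true and the last three cubes of (2) are false. So the formula has the value of $\varepsilon$, which we choose to be $\tau$. ∎

**Theorem 6.** *For every sentence $\phi$ there is a $\psi\in S_4$ that agrees with $\phi$ on all proper interpretations. If $\phi$ is a PCNF, then $\psi$ can be computed in polynomial time. If $\mathcal L$ has no predicate symbols, then $\mathrm{cl}(\mathcal L)\le4$.*

**Proof** Apply Lemma 5 to a PDNF for $\neg\phi$ and negate the result. If there are no predicate symbols, then up to isomorphism the only improper interpretation is the one-element interpretation. Let $\tau$ be the value of $\neg\phi$ there. ∎

**Theorem 7.** *If $\mathcal L$ has five constants $c_0,\ldots,c_4$, then no member of $S_3$ agrees with $\bigwedge_{i=1}^4c_0\ne c_i$ on all proper interpretations.*

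**Proof** Take the field $\mathbb F_2$ as domain. Interpret $(c_1,\ldots,c_4)$ as a variable point $b\in\mathbb F_2^4$, and $c_0$ and all other function symbols as $0$. Let each predicate be true iff its first argument is $1$. These interpretations are proper. Every cube defines a possibly empty affine subspace in the coordinates $b$ and the variables.

Unions of at most three affine subspaces are closed under $\exists z$, by projection. They are also closed under $\forall z$. Indeed, an affine subspace $A$ with projection $A'$ is either invariant under changing $z$, or is the graph of an affine function $g$ on $A'$. Applying $\forall z$ to a union leaves $A'$ for each subspace of the first kind, and $A_i'\cap A_j'\cap\{g_i+g_j=1\}$ for each pair of the second kind. Since $\binom e2\le e$ for $e\le3$, the number of subspaces does not grow.

So if the theorem failed, the set $\mathbb F_2^4\setminus\{\mathbf 1\}$ defined by the negated sentence would be a union of three affine subspaces $A_i$. Choose affine functions $h_i$ that vanish on $A_i$ and have $h_i(\mathbf 1)=1$. The system $h_1=h_2=h_3=1$ has four unknowns, so it has a solution besides $\mathbf 1$. This solution lies in no $A_i$, a contradiction. ∎

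### 3.2 Improper interpretations

When predicates may be empty or full, the bound depends on their number. The next proof uses the familiar device of replacing many occurrences of a predicate by one [FR79, BJ10].

**Theorem 8.** *Let $\mathcal L$ have $P\ge1$ predicate symbols.*

*(a) On interpretations with at least two elements, every sentence agrees with a member of $S_{2P+4}$. If $P\ge8$, this is false for $S_{P-1}$.*

*(b) $2^{P-1}\le\mathrm{cl}(\mathcal L)\le2^{P-1}+2P+4$.*

**Proof** *Upper bounds.* Let $\chi=Q\bar x\,\mu$ be a closed PDNF. Let $\pi$ range over the $2P$ signed predicates $p$ and $\neg p$. Take a new variable $e$, a new variable $y_\lambda$ for each literal $\lambda=\pi(\bar t)$ in $\mu$, and new variables $d_\pi,\bar w_\pi$ for each $\pi$. Obtain $\mu^\circ$ from $\mu$ by replacing each such $\lambda$ by $y_\lambda=e$. Put

$$\theta=\mu^\circ\wedge\bigwedge_{\lambda=\pi(\bar t)}\neg(y_\lambda=e\wedge d_\pi\ne e\wedge\bar w_\pi=\bar t).$$

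On domains with at least two elements, $\mu$ is equivalent to

$$\exists e\,\exists\bar y\,\forall\bar d\,\forall\bar w\ \Big(\theta\vee\bigvee_\pi\big(d_\pi\ne e\wedge\pi(\bar w_\pi)\big)\Big).\tag{3}$$

Suppose $\mu$ holds. Let $y_\lambda=e$ exactly for the true $\lambda$. Then $\mu^\circ$ holds, and whenever $\theta$ fails, one of the other disjuncts holds.

Conversely, suppose (3) holds. Taking all $d_\pi=e$ shows that $\mu^\circ$ holds. Let $\lambda=\pi(\bar t)$ have $y_\lambda=e$. Take $\bar w_\pi=\bar t$, and let $d_\pi$ be the only variable of $\bar d$ that differs from $e$. Then $\theta$ fails, so $\lambda$ is true. As $\mu$ is monotone in its literals, $\mu$ holds.

The formula $\theta$ contains no predicate symbols. Write it as a disjunction of cubes and apply Lemma 5, with $\tau$ false, in the language without the predicates. Substituting the result in (3) gives a PDNF $\chi'$ with $2P+4$ cubes. It agrees with $\chi$ on domains with at least two elements, and is false on one-element domains. This proves the upper bound in (a).

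On one-element domains, $\chi$ is a Boolean function of the $P$ atoms $p(e,\ldots,e)$. Any such function is a disjunction of at most $2^{P-1}$ cubes $D_i(e)$, one for each pair of assignments that differ only in the last atom. Then $\chi$ is equivalent to $\chi'\vee\exists e\,\forall z\bigvee_i(z=e\wedge D_i(e))$. This proves the upper bound in (b).

*Lower bounds.* For (b), take the sentence saying that an odd number of predicates are nonempty. On one-element domains a PDNF for it becomes a propositional DNF for parity, which needs $2^{P-1}$ cubes.

For (a), fix a two-element domain and the meanings of the function symbols, and make each predicate empty or full. Each set of these $2^P$ interpretations is defined by a sentence. In a PDNF with $P-1$ cubes, the predicate literals of the $i$-th cube together have a truth value $D_i$ that does not depend on the variables. It is given by one of $4^P$ conjunctions of propositional literals. The value of the PDNF is a function of $D_1,\ldots,D_{P-1}$. So these PDNF define at most $2^{2^{P-1}}4^{P(P-1)}$ sets, which is less than $2^{2^P}$ for $P\ge8$. ∎

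## 4 Languages without Equality

Lemma 4 splits a literal into halves that can each be satisfied alone. Without equality this particular splitting is unavailable. We now show that no other method gives a bounded number of clauses either. The proof has three steps.

1. On suitable interpretations, a PDNF becomes a sentence about bounded integers.
2. All but boundedly many of its universal quantifiers can be removed.
3. Eliminating the remaining quantifiers leaves a union of boundedly many convex sets.

### 4.1 Numeric sentences

*Example 2.* For $n\ge1$, let $H_n$ have the domain $\{0,\ldots,n\}^2$, and let

$$E\big((a,b),(a',b')\big)\text{ be true iff }a+b'>n.$$

Thus $E$ is a half graph between left and right coordinates. A quantifier over $H_n$ amounts to two quantifiers of the same kind over $\{0,\ldots,n\}$. Let

$$\sigma_j=\exists x_1\ldots\exists x_j\,\exists y_1\ldots\exists y_j\ \Big(\bigwedge_{g+h>j}E(x_g,y_h)\wedge\bigwedge_{g+h\le j}\neg E(x_g,y_h)\Big),$$

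where $1\le g,h\le j$. Then $\sigma_j$ is true in $H_n$ iff $n\ge j$. Indeed, $x_g$ must be related to exactly $g$ of the $y_h$, so the left coordinates of the $x_g$ are distinct and positive. Conversely, if $n\ge j$, give $x_g$ the left coordinate $g$ and $y_h$ the right coordinate $h+n-j$.

The following definition covers this example and two variants needed later.

**Definition 9.** Let $n_1,n_2\ge1$ be integer parameters. A *numeric variable* has a sort $s\in\{1,2\}$, ranges over $\{0,\ldots,n_s\}$, and is either *left* or *right*. A *numeric atom* has one of two forms:

- $u+v>n_s$, where $u$ is a left and $v$ a right variable of sort $s$;
- $u>k$, where $u$ is a left variable and $k\ge0$ is an integer.

A *numeric sentence* is a closed PDNF built from such atoms. The empty disjunction is allowed, and is false. The *spectrum* of a numeric sentence is the set of pairs $(n_1,n_2)$ for which it is true.

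Numeric atoms have two properties that we will use repeatedly.

**(N1)** A true atom stays true when a variable is increased.

**(N2)** An atom is false when one of its variables is $0$.

### 4.2 Removing universal quantifiers

Let $\Phi$ be a numeric sentence. Let $U$ be the set of its universal variables that occur in a positive literal, and let $Z$ be the set of its other universal variables. For $Y\subseteq Z$, form $\Phi_Y$ by deleting the quantifiers on $Z$, replacing each variable of $Y$ by its largest value $n_s$, and replacing each variable of $Z\setminus Y$ by $0$.

By (N1), the largest value is the universal player's best choice for a variable of $Z$. So $\Phi$ and $\Phi_Z$ are equivalent. The next lemma says that he needs this choice for only a few variables, which do not depend on the parameters or on the play.

**Lemma 10.** *If $\Phi$ has at most $m$ cubes, there is a $Y\subseteq Z$ with $|Y|\le m(|U|+m+4)$ such that $\Phi_Y$ implies $\Phi_Z$ for all $n_1,n_2\ge1$.*

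**Proof** Let the cubes be $T_1,T_2,\ldots$. A literal with a variable $z\in Z$ is negative, and is of one of three kinds.

1. $z+z'\le n_s$ with $z'\in Z$. In $\Phi_Z$ this is false.
2. $z\le k$. In $\Phi_Z$ this says $n_s\le k$.
3. $z+y\le n_s$ with $y\notin Z$. In $\Phi_Z$ this says $y=0$.

Let $N_i$ be the set of variables $y\notin Z$ that occur in a literal of kind 3 in $T_i$. Define $N_i'\subseteq N_i$ as follows. It contains $N_i\cap U$. For each $j$, it also contains the first existential variable of $N_i$, in the order of the prenex, that occurs in a positive literal of $T_j$, if there is one. So $|N_i'|\le|U|+m$.

For each $T_i$, put the following variables into $Y$:

- both variables of one literal of kind 1, if there is one;
- for each sort, the variable of a literal of kind 2 of that sort with least $k$, if there is one;
- for each $y\in N_i'$, one $z\in Z$ such that $z+y\le n_s$ is in $T_i$.

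Then $Y$ has the stated size.

Fix $n_1,n_2$ and a winning strategy for the existential player in $\Phi_Y$. The sentences $\Phi_Y$ and $\Phi_Z$ have the same prenex. She produces a play $\beta$ of $\Phi_Z$ while simulating a play $\alpha$ of $\Phi_Y$. Universal moves are copied from $\beta$ to $\alpha$. At an existential variable $y$ she obtains $\alpha(y)$ from her strategy and uses this rule:

> If for some $i$ we have $y\in N_i$, and $\alpha$ is $0$ on all variables of $N_i'$ quantified no later than $y$, then $\beta(y)=0$. Otherwise $\beta(y)=\alpha(y)$.

The rule uses only values that are already known. At the end, $\alpha$ satisfies the version in $\Phi_Y$ of some cube $T_j$. By the choice of $Y$, this cube has no literal of kind 1, its literals of kind 2 are true in $\Phi_Z$, and $\alpha$ is $0$ on $N_j'$. We check that $\beta$ satisfies the remaining literals of $T_j$ in $\Phi_Z$.

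*Literals of kind 3.* We need $\beta(y)=0$ for $y\in N_j$. If $y$ is existential, the rule applies with $i=j$. If $y$ is universal, then $y\in N_j\cap U\subseteq N_j'$, so $\beta(y)=\alpha(y)=0$.

*Negative literals without variables of $Z$.* These hold by (N1), since $\beta\le\alpha$.

*Positive literals.* These contain no variables of $Z$, and we show that $\beta$ and $\alpha$ agree on their variables. Suppose $y$ occurs in a positive literal of $T_j$ and $\beta(y)\ne\alpha(y)$. Then $y$ is existential, and the rule applied to $y$ with some $i$. Let $y_0$ be the first existential variable of $N_i$ that occurs in a positive literal of $T_j$. It is quantified no later than $y$ and belongs to $N_i'$. Hence $\alpha(y_0)=0$. By (N2), $\alpha$ falsifies a literal of $T_j$, a contradiction.

So the existential player wins $\Phi_Z$. ∎

The variables in $Z\setminus Y$ are now free for another purpose. Setting them to $0$ falsifies every additional cube in which one of them occurs positively.

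**Lemma 11.** *For each $m\ge1$ there is a number $R(m)$ with the following property. From any numeric sentence with at most $m$ cubes we can obtain a sentence with the same spectrum and at most $R(m)$ universal quantifiers, by deleting cubes and replacing universal variables by their largest values.*

**Proof** Let the *weight* of a cube be the number of universal variables in its positive literals. Define

$$r_0=0,\qquad r_{t+1}=mr_t+m(mr_t+m+4),\qquad R(m)=mr_m.$$

Let $\Psi$ be the given sentence. One of the $m+1$ disjoint intervals $(r_t,r_{t+1}]$, $0\le t\le m$, contains the weight of no cube. Fix such a $t$. Call a cube *light* if its weight is at most $r_t$, and *heavy* otherwise. A heavy cube has weight greater than $r_{t+1}$.

Let $\Phi$ be $\Psi$ with the same prenex but only the light cubes. Take $U$, $Z$ and $Y$ for $\Phi$ as in Lemma 10. Then $|U|\le mr_t$ and $|U\cup Y|\le r_{t+1}$. So every heavy cube has a positive literal with a variable of $Z\setminus Y$.

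If $\Psi$ is true, it stays true when the universal variables in $Y$ are given their largest values and those in $Z\setminus Y$ are given the value $0$. By (N2) this falsifies all heavy cubes, and what remains is $\Phi_Y$. Therefore

$$\Psi\ \Rightarrow\ \Phi_Y\ \Rightarrow\ \Phi_Z\ \Rightarrow\ \Phi\ \Rightarrow\ \Psi .$$

The sentence $\Phi_Z$ has $|U|\le R(m)$ universal quantifiers. ∎

### 4.3 The spectrum of a numeric sentence

We use a class of sets that is standard in the study of timed systems [D89].

**Definition 12.** A *zone* is the set of integer solutions of finitely many inequalities $x-y\le c$, where $c$ is an integer and each of $x,y$ is a coordinate or $0$.

Zones are closed under intersection. They are closed under projection too: to eliminate a coordinate, require each of its lower bounds to be at most each of its upper bounds. Two further properties follow directly from the definition.

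**(Z1)** When all coordinates but one are fixed, a zone is an interval.

**(Z2)** A zone contains the coordinatewise minimum of any two of its points.

**Lemma 13.** *For each $m\ge1$ there is a number $F(m)$ such that the spectrum of every numeric sentence with at most $m$ cubes is a union of at most $F(m)$ zones.*

**Proof** Apply Lemma 11. Then make the change of variables $v\mapsto n_s-v$ for all right variables. This preserves their ranges and turns $u+v>n_s$ into $u-v\ge1$. A left variable that was replaced by its largest value appears as $n_s$, and a right one as $0$. So each cube, together with the range conditions and $n_1,n_2\geq1$, defines a zone in the variables and the parameters.

Eliminate the quantifiers from the inside. An existential quantifier turns a union of $K$ zones into a union of $K$ zones.

Now consider $\forall z\,(X_1\vee\ldots\vee X_K)$, where the $X_i$ are zones and $z$ has sort $s$. By (Z1), this says that $K$ intervals cover $\{0,\ldots,n_s\}$. That happens iff there are distinct indices $i_1,\ldots,i_l$ and integers

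$$0=a_1<a_2<\ldots<a_{l+1}=n_s+1$$

such that, for each $t\le l$, the zone $X_{i_t}$ holds at $z=a_t$ and at $z=a_{t+1}-1$. The condition is sufficient by (Z1). To see that it is necessary, choose an interval containing $a_t$, and let $a_{t+1}-1$ be its largest point that is at most $n_s$. No interval is then chosen twice.

For a fixed sequence of indices, the condition defines a zone after projecting away the $a_t$. There are at most $3\cdot K!$ such sequences. So we obtain $F(m)$ by applying the map $K\mapsto3\cdot K!$ to $m$ a total of $R(m)$ times. ∎

### 4.4 Unboundedly many clauses are needed

**Theorem 14.** *Let $\mathcal L$ be a language without equality that has a predicate of arity at least two or a function symbol of positive arity. There are finite interpretations $I_1,I_2,\ldots$ such that for all $k,m\ge1$:*

*(a) some sentence is true in $I_1,I_3,\ldots,I_{2k+1}$ and false in $I_2,I_4,\ldots,I_{2k}$;*

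*(b) if $k>F(m)$, no PCNF with $m$ clauses has this property, even if it uses extra constants, provided these are interpreted as specified in the proof.*

*In particular, $\mathrm{cl}(\mathcal L)=\infty$.*

**Proof** We give interpretations $I_n$ and sentences $\sigma_j$ such that $\sigma_j$ is true in $I_n$ iff $n\ge j$, and such that every closed PDNF translates, uniformly in $n$, into a numeric sentence with $n_1=n$ and no more cubes.

*Case 1: some predicate $q$ has arity at least two.* Let $I_n$ have the domain of $H_n$. Let $q$ be true iff $E$ is true of its first two arguments. Make the other predicates empty, and give all function symbols and constants the value $(0,0)$. Take $\sigma_j$ from Example 2, reading $E(x,y)$ as $q(x,y,\ldots,y)$.

To translate a PDNF, replace each variable $x$ by a left variable $x^l$ and a right variable $x^r$ of sort 1, with the same quantifier. An atom $q(x,y,\ldots)$ whose first two arguments are variables becomes $x^l+y^r>n_1$. All other atoms are false.

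*Case 2: all predicates are unary.* Choose a predicate $p$ and a function symbol $f$ of positive arity. Let $I_n$ have the domain $\{0,\ldots,n\}$. Let $p(a)$ be true iff $a>0$, and let $f(a,\ldots)=\max(a-1,0)$. Make the other predicates empty, and give all other function symbols and constants the value $0$.

Every term has either the value $0$, or the value $\max(x-h,0)$ for some variable $x$ and some $h\ge0$. So every atom is false or says $x>h$, and we treat all variables as left variables of sort 1. Put $\sigma_j=\exists x\,p(f^{j-1}(x))$, where $f(t)$ abbreviates $f(t,\ldots,t)$.

In both cases, we delete the literals that have become true and the cubes with a literal that has become false.

The sentence $\phi_k=\bigwedge_{i=1}^k(\sigma_{2i}\to\sigma_{2i+1})$ proves (a). For (b), suppose a PCNF $\psi$ with $m$ clauses has the property. The translation of $\neg\psi$ has at most $m$ cubes. Its spectrum contains $(2i,1)$ and omits $(2i+1,1)$ for $i=1,\ldots,k$. By (Z1), no zone inside the spectrum contains two of the points $(2i,1)$. Lemma 13 gives $k\le F(m)$. ∎

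With two predicates we can say more. Every clause number occurs, and it occurs for an ordinary universal theory.

**Theorem 15.** *Let $\mathcal L$ be a language without equality that has two predicates of arity at least two. For every $m\ge1$, some finite conjunction of universally quantified function-free clauses has clause number exactly $m$. Hence every $S_{m+1}$ is strictly more expressive than $S_m$.*

**Proof** Take the product of the domains of $H_{n_1}$ and $H_{n_2}$. For $s=1,2$, let the $s$-th predicate be true iff $E$ is true of the $s$-th components of its first two arguments. Make the other predicates empty, and give all function symbols and constants the value $((0,0),(0,0))$. As in Case 1 above, a closed PDNF translates into a numeric sentence, now with four numeric variables for each original variable.

Let $\sigma_j^s$ be $\sigma_j$ written with the $s$-th predicate. It says $n_s\ge j$. Put

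$$\upsilon_k=\bigwedge_{i=1}^{k-1}\neg(\sigma_i^1\wedge\sigma_{k-i}^2).$$

Each conjunct is equivalent to one universally quantified clause. For $n_1,n_2\ge1$, the sentence $\upsilon_k$ is false iff $n_1+n_2\ge k$. The $k-1$ points $(i,k-i)$ lie in this set, but the minimum of any two of them does not. By (Z2) and Lemma 13, we have $\mathrm{cl}(\upsilon_k)>m$ whenever $k-1>F(m)$.

Fix such a $k$, and build $\upsilon_k$ one conjunct at a time. The clause number starts at $1$ and ends above $m$. By (1) it rises by at most $1$ in each step. So at some step it equals $m$. ∎

## 5 The Classification and the Refinement Operator

**Theorem 16.** *The number $\mathrm{cl}(\mathcal L)$ is finite iff $\mathcal L$ has equality or is monadic and function-free.*

**Proof** For languages with equality, use Theorems 6 and 8. Let $\mathcal L$ be monadic and function-free, without equality. The truth of a sentence then depends only on which combinations of predicates are realized, and on which combination each constant realizes. So there are finitely many sentences up to equivalence, and $\mathrm{cl}(\mathcal L)$ is finite. Theorem 14 covers all other languages. ∎

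Let $\top_m$ be the conjunction of $m$ empty clauses. Theorem 21 of [NLRR00] and its proof show that every PCNF with $m$ clauses is reached from $\top_m$, up to equivalence, in finitely many $\rho$-steps. That proof uses new constants in intermediate formulas, and we allow them too. If equality is present, $\rho$ treats it syntactically as a binary predicate.

**Corollary 17.** *There is a single $m$ such that every sentence of $\mathcal L$ is equivalent to a formula reachable from $\top_m$ by $\rho$ iff $\mathcal L$ has equality or is monadic and function-free. If $\mathcal L$ has equality and only proper interpretations are considered, we can take $m=4$.*

**Proof** Every PCNF with $m$ clauses is reachable from $\top_m$ up to equivalence, and every formula reachable from $\top_m$ has $m$ clauses. Now apply Theorems 6, 14 and 16. ∎

*Example 3.* Let $E$ be the only predicate, and give a learner $H_1,H_3,\ldots,H_{2k+1}$ as positive and $H_2,H_4,\ldots,H_{2k}$ as negative examples. The sentence $\phi_k$ fits them and does not mention equality. Yet for $k>F(m)$, no equality-free PCNF with $m$ clauses fits them. The $H_n$ are proper, so once equality is allowed, four clauses fit them for every $k$.

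## 6 Conclusion and Future Work

For universal theories the number of clauses is an obvious parameter of the search space. We have shown that for PCNF its role depends on equality. Without equality it cannot be bounded, except in monadic function-free languages, so $\rho$ really needs infinitely many tops. With equality one top is enough. This is a statement about expressiveness and not about speed: the formulas of Theorem 6 have longer clauses and more quantifier alternations than the originals, and need not be range restricted as PCL requires.

Three questions remain. Our function $F$ is a tower of factorials, and we do not know the true growth of $\mathrm{cl}(\phi_k)$ for the half graph sentences. Theorem 15 separates all consecutive levels using two predicates, whereas for a single binary predicate we have only shown that infinitely many levels differ. Finally, Theorem 7 uses a two-element domain, and we do not know whether three clauses with equality suffice on infinite proper interpretations.
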